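# Learning Decision Trees and DNF under Arbitrary Perturbed Distributions Using Riesz Representers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Teng (2008) asked whether smoothed learning extends from product distributions to an arbitrary distribution on $\{-1,1\}^n$ whose bits are flipped at small, randomly chosen rates. We give algorithms for their model that use only random examples from one perturbed distribution and know neither the base distribution nor the rates. For constant accuracy and confidence, DNF formulas and decision trees of size $s$ are learned in time $\mathrm{poly}(n)\,s^{O(\log s)}$, so both problems are fixed-parameter tractable. Polynomial-size decision trees are learned in time $n^{O(\sqrt{\log n})}$, improving on $n^{O(\log n)}$, and in time $n^{O(\log\log n)}$ if the base distribution is sub-Gaussian. We search for large average derivatives of the target with a Riesz representer whose Gram matrix is unaffected by one component of the perturbation. Whether polynomial time suffices for all polynomial-size trees remains open.

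**Keywords:** smoothed analysis, PAC learning, juntas, average derivatives

## 1. Introduction

Many Boolean concepts are built from a few interactions among many available features. Juntas, decision trees and DNF formulas are the standard examples. No polynomial-time algorithm is known for learning any of them from random examples once their size is super-constant, even under the uniform distribution. Kalai and Teng (2008) showed that decision trees become learnable in polynomial time under product distributions with slightly randomized biases. Kalai, Samorodnitsky and Teng (2009) extended this to DNF.

Independence of the features is a strong restriction. In their concluding section, Kalai and Teng proposed a model without it. An example is drawn from an *arbitrary* distribution, and then each bit is flipped at a small rate that was chosen at random once and for all. They left learning in this model open. Their method finds large correlations between the label and centered monomials, and relies on Parseval's identity to show that there are few. Under dependence, a constant fraction of the low-degree monomials can be correlated with the label.

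To our knowledge, the best previous bounds in this model are $n^{O(\log s)}$, for size $s$ and constant accuracy. They follow from Ehrenfeucht and Haussler (1989) for trees and from the argument of Verbeurgt (1990) for DNF. Our contributions and their limits are as follows.

1. For every base distribution, we learn DNF formulas and decision trees in time $\mathrm{poly}(n)\,s^{O(\log s)}$. This is polynomial for size $2^{O(\sqrt{\log n})}$, and hence for juntas on $O(\sqrt{\log n})$ variables.
2. For every base distribution, we learn polynomial-size decision trees in time $n^{O(\sqrt{\log n})}$.
3. For sub-Gaussian base distributions, the latter bound improves to $n^{O(\log\log n)}$.
4. The base distribution is never learned. It need not have a graphical model, a sampler, or a short description.
5. We do not obtain polynomial time for all polynomial-size trees, which is the strongest form of Kalai and Teng's question. Remark 2 locates the obstacle.

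Section 2 sets out the model and the representer. Section 3 states the learning results. Section 4 gives the search procedure behind them, and Section 5 treats the sub-Gaussian case. The appendices discuss related work, collect preliminaries, and give the proofs section by section.

## 2. Overview of the model, target functionals, and representers

### 2.1. Perturbed distributions and target functionals

Fix $c\in(0,1/2]$. Constants in $O(\cdot)$ depend only on $c$. Write $x^S=\prod_{i\in S}x_i$, and identify each function on $\{-1,1\}^n$ with its multilinear expansion $f(x)=\sum_S\hat f(S)x^S$.

**Definition 1 (Perturbed distribution; Kalai and Teng).** Let $D$ be any distribution on $\{-1,1\}^n$. The perturbation $p=(p_i)_{i\le n}$ consists of independent pairs $p_i=(a_i,b_i)$, each uniform on $[0,c]^2$. Given $p$, draw $X^0\sim D$ and obtain $X$ by flipping its bits independently. Bit $i$ is flipped with probability $a_i$ if $X_i^0=1$ and with probability $b_i$ if $X^0_i=-1$.

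The label $Y\in\{-1,1\}$ satisfies $\mathrm E[Y\mid X]=f(X)$. Both $D$ and $f$ are fixed before $p$ is drawn. The learner receives independent copies of $(X,Y)$, all generated with the same $p$, and sees neither $X^0$ nor $p$. The symbols $\mathrm E,\mathrm P$ refer to an example given $p$, and $\mathbb E_p,\mathbb P_p$ refer to the perturbation.

**Example 1 (Decision trees).** Call $f:\{-1,1\}^n\to[-1,1]$ an *$s$-sum* if it is a linear combination of at most $s$ indicators of conjunctions, with coefficients in $[-1,1]$. A decision tree with $s$ leaves is an $s$-sum, whatever its depth. A $k$-junta is a $2^k$-sum.

**Example 2 (DNF).** Here $f=1$ if at least one of $s$ conjunctions, called terms, is satisfied, and $f=-1$ otherwise.

**Definition 2 (Average derivative).** For $S\subset[n]$, let
$$
\theta_S=\mathrm E\,\partial_Sf(X),\qquad \partial_Sf(x)=\sum_{A\supset S}\hat f(A)x^{A\setminus S}.
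$$

The number $\theta_S$ does not depend on $p_S$, and it is affine in each remaining pair $p_i$. In both examples, learning reduces to producing a short list that contains the sets with large $|\theta_S|$.

### 2.2. Building a representer

Split each pair $p_i$ into a shift $u_i=b_i-a_i$ and a contraction $\rho_i=1-a_i-b_i$. Put
$$
m_i=\mathrm E[X_i\mid X^0]=u_i+\rho_iX_i^0,\qquad \mu_i=\mathrm EX_i,\qquad Z_i=X_i-\mu_i .
$$
The conditional mean of the centered feature is free of the shift:
$$
w_i:=\mathrm E[Z_i\mid X^0]=\rho_i(X_i^0-\mathrm EX_i^0).\tag{2.1}
$$
Let $M_S=\mathrm E[YZ^S]$.

**Remark 1 (Raw correlations do not suffice).** Let $D$ be uniform on $\pm(1,\dots,1)$, let $f(x)=x_1$, and let $c<1/2$. Then $M_S\ge(1-2c)^{|S|+1}$ for every set $S\not\ni1$ of odd size, although $\theta_S=0$. An inverse-polynomial threshold on $|M_S|$ therefore retains $n^{\Omega(\log n)}$ sets.

**Definition 3 (Representer and score).** Fix a prefix $F\subset[n]$ and an order $\ell\ge1$. Let $\mathbf z=(Z^B)_B$, where $B$ ranges over the $\ell$-subsets of $[n]\setminus F$. Define
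$$
G_{BB'}=5^{|B\cap B'|}\,\mathrm EZ^{B\triangle B'},\qquad \alpha=G^{-1}\mathbf z,\qquad \beta_{F,B}=\mathrm E[YZ^F\alpha_B].
$$

The matrix $G$ is the Gram matrix of the dictionary under a noisier surrogate distribution. Under that distribution, row $B$ of $G^{-1}$ gives the Riesz representer of the functional $q\mapsto\partial_Bq$ on the span of the dictionary. This is the finite-dimensional construction of Chernozhukov, Newey and Singh (2022). We use the surrogate because the true Gram matrix depends on the shifts.

**Lemma 1 (Few large scores).** The matrix $G$ depends on $p$ only through $\rho$, and
$$
G\succeq I,\qquad (G^{-1})_{BB}\ge5^{-\ell},\qquad \sum_B\beta_{F,B}^2\le4^{|F|}.
$$

The score is not an estimate of $\theta_{F\cup B}$, because dependence among the features can contribute much more to it than the derivative does. However, these contributions miss one coefficient.

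**Lemma 2 (The leading coefficient is unconfounded).** Let $S=F\cup B$. Fix $\rho$ and the shifts outside $S$. Then $M_S$ and $\beta_{F,B}$ are polynomials in $u_S$, of degree at most two in each variable. Their coefficients on $\prod_{i\in S}u_i^2$ are, respectively,
$$
(-1)^{|S|}\theta_S\qquad\text{and}\qquad(-1)^{|S|}(G^{-1})_{BB}\,\theta_S .
$$

### 2.3. Informal preview

Suppose that $|T|\le k$ and $|\theta_T|\ge2^{-O(k)}$. For most perturbations, every $S\subset T$ then has $|\theta_S|\ge2^{-O(k)}$. By Lemma 2, the scores of these subsets are also at least $2^{-O(k)}$ in magnitude for most perturbations. By Lemma 1, each prefix has only $2^{O(k)}$ extensions with scores this large.

We can therefore build $T$ in blocks of $L$ variables. Scoring the extensions of one prefix costs $n^{O(L)}2^{O(k)}$, and the search visits $2^{O(k^2/L)}$ prefixes. The choice $L=1$ gives fixed-parameter tractability. For $k\asymp\log n$, the choice $L\asymp\sqrt{\log n}$ balances the two costs.

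## 3. Applications

Throughout, $n\ge2$, $\varepsilon,\delta\in(0,1/2]$, and
$$
\Lambda=\frac{s}{\varepsilon\delta},\qquad K=\frac7{\sqrt c},\qquad R=1+\frac c2 .
$$
The algorithms are given $c,s,\varepsilon,\delta$. Success probabilities are over both the perturbation and the examples.

### 3.1. Decision trees

**Theorem 1 (Decision trees).** There is an algorithm that, given an integer $L\ge1$, has the following guarantee for every $D$ and every $s$-sum $f$. With probability at least $1-\delta$, it outputs a polynomial $h$ with $\mathrm E(h(X)-f(X))^2\le\varepsilon$. Its running time is
$$
n^{O(L)}\,\Lambda^{O(1+(\log\Lambda)/L)} .
$$

For Boolean $f$, the classifier $\mathrm{sign}(h)$ has error at most $\varepsilon$. Taking the better of $L=1$ and $L=\lceil\log\Lambda/\sqrt{\log n}\rceil$ gives the next bound.

**Corollary 1.** Under every perturbed distribution, decision trees with $s$ leaves are learnable in time
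$$
\mathrm{poly}(n)\,\Lambda^{O(\min\{\log\Lambda,\ \sqrt{\log n}\})}.
$$
This is $n^{O(\sqrt{\log n})}$ when $\Lambda=\mathrm{poly}(n)$.

Two lemmas connect trees to average derivatives. The first says that the large Fourier coefficients of $f$, taken with respect to the uniform distribution, still approximate $f$ under the perturbed distribution.

**Lemma 3 (Sparse approximation).** Let $f$ be an $s$-sum. Put $\mathcal T=\{S:|S|\le k,\ |\hat f(S)|\ge\gamma\}$ and $f_{\mathcal T}=\sum_{S\in\mathcal T}\hat f(S)x^S$. Then $\sum_S|\hat f(S)|\le s$, and
$$
\big(\mathbb E_p\mathrm E(f-f_{\mathcal T})^2\big)^{1/2}\le(2s/c)R^{-k}+s3^k\sqrt\gamma .
$$

The second says that these coefficients are visible as average derivatives.

**Lemma 4 (From Fourier coefficients to average derivatives).** Let $f$ be an $s$-sum. For every set $S$, integer $\kappa\ge0$ and $\tau>0$,
$$
|\hat f(S)|\;\mathbb P_p(|\theta_S|<\tau)\le s(8K/c)^\kappa\tau^{1/4}+(2s/c)R^{-\kappa}.
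$$

### 3.2. DNF formulas

**Theorem 2 (DNF).** There is an algorithm with the following guarantee for every $D$ and every DNF $f$ with $s$ terms. With probability at least $1-\delta$, it outputs a DNF $h$ with $O(s\log(1/\varepsilon))$ terms and $\mathrm P(h(X)\ne f(X))\le\varepsilon$. Its running time is $\mathrm{poly}(n)\,\Lambda^{O(\log\Lambda)}$.

Only first derivatives are needed here. In time $\mathrm{poly}(n,\Lambda)$, the algorithm reduces the $n$ features to $\Lambda^{O(1)}$ features that support an accurate DNF.

## 4. Finding large average derivatives under arbitrary base distributions

### 4.1. The procedure

From $N$ examples, estimate $\mu$, $G$ and $M_S$ by the corresponding empirical means and empirically centered moments. Put $(\hat\beta_{F,B})_B=\hat G^{-1}(\hat M_{F\cup B})_B$, or zero if $\hat G$ is singular.

**Definition 4 (Block search).** The inputs are integers $1\le L\le k$ and $Q$. Start with $\mathcal L_0=\{\emptyset\}$. For $r=1,\dots,\lceil k/L\rceil$, build $\mathcal L_r$ as follows. For every $F\in\mathcal L_{r-1}$ and every $1\le\ell\le\min(L,k-|F|)$:

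1. Compute $\hat\beta_{F,B}$ for all $\ell$-subsets $B$ of $[n]\setminus F$.
2. Add $F\cup B$ to $\mathcal L_r$ for the $Q$ sets $B$ with the largest $|\hat\beta_{F,B}|$, or for all of them if there are fewer than $Q$.

Return $\mathcal L=\bigcup_{r\ge0}\mathcal L_r$.

### 4.2. Main result

Given $\tau,\eta\in(0,1/2]$, set
$$
t=\frac{\tau(\eta/2)^4}{(4K)^{4k}},\quad Q=\Big\lceil\frac{4^{k+1}}{t^2}\Big\rceil,\quad \xi=\frac{t}{16\cdot32^kn^L},\quad N=\Big\lceil\frac2{\xi^2}\log\frac{8(n+1)^{2k}}\eta\Big\rceil .\tag{4.1}
$$

**Theorem 3 (Listing large average derivatives).** For every $D$, every $f:\{-1,1\}^n\to[-1,1]$ and every fixed $T$ with $|T|\le k$, block search with the parameters (4.1) satisfies
$$
\Pr\big(|\theta_T|\ge\tau\ \text{ and }\ T\notin\mathcal L\big)\le\eta .
$$
The list has size $(2^k/(\tau\eta))^{O(k/L)}$, and the running time is $n^{O(L)}(2^k/(\tau\eta))^{O(k/L)}$.

The bound on the list size does not involve $n$, and the theorem assumes nothing about $f$ beyond boundedness.

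**Remark 2 (The obstacle to polynomial time).** Lemma 1 is applied separately to each prefix, so the list can grow by a factor $2^{O(k)}$ per round. One could try to prune across prefixes with a representer built only from the surviving sets. That dictionary would depend on the shifts through the labels, and Lemma 2 would no longer apply.

## 5. Faster search under sub-Gaussian base distributions

Call $D$ *$\sigma$-sub-Gaussian* if
$$
\mathrm E\exp\langle v,X^0-\mathrm EX^0\rangle\le\exp(\sigma^2\|v\|_2^2/2)\qquad\text{for all }v\in\mathbb R^n.
$$
This condition concerns only linear forms and allows strong high-order dependence. There can still be many large correlations $M_S$. However, few sets have large correlations on *all* their subsets.

**Lemma 5 (Counting).** Let $D$ be $\sigma$-sub-Gaussian with $\sigma\ge1$, let $k\ge 1$, and let $t\in(0,1/4]$. For every $p$, the number of sets $T$ with $|T|\le k$ and $|M_S|\ge t/2$ for all nonempty $S\subset T$ is at most
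$$
(2\sigma k)^{O(k)}(\sigma/t)^{O(\log\log(\sigma/t))}.
$$

**Theorem 4 (Almost polynomial time).** Suppose that $D$ is $\sigma$-sub-Gaussian for a known $\sigma\in[1,\Lambda]$. Then the guarantee of Theorem 1 is achievable in time $\mathrm{poly}(n)\,\Lambda^{O(\log(\sigma\log\Lambda))}$. This is $n^{O(\log\log n)}$ when $\Lambda=\mathrm{poly}(n)$ and $\sigma=\mathrm{polylog}(n)$.

---

## Appendix A. Related work

### A.1. Learning without smoothing

Ehrenfeucht and Haussler (1989) learn size-$s$ trees in time $n^{O(\log s)}$ under every distribution. Verbeurgt (1990) obtains a similar bound for DNF under the uniform distribution by discarding long terms, and that argument also applies to Definition 1. For $k$-juntas under the uniform distribution, Mossel, O'Donnell and Servedio (2004) and Valiant (2015) improve the exponent of exhaustive search by constant factors. Vardi (2026) proves hardness of distribution-free learning of sublogarithmic juntas and subpolynomial-size trees under subexponential LWE assumptions.

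### A.2. Smoothing and dependent features

Kalai and Teng (2008), Kalai, Samorodnitsky and Teng (2009) and Feldman (2012) obtain polynomial time under smoothed product distributions. The closest work on dependent features is Chandrasekaran and Klivans (2025). They learn $O(\log n)$-juntas in polynomial time under Markov random fields of bounded width and logarithmic degree with a random external field. Their perturbation differs from Definition 1, and their algorithm conditions on neighborhoods in a known or learned dependency graph.

Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026) and Feng, Yang, Yu and Zhang (2026) learn constant-depth circuits in quasi-polynomial time under graphical models with mixing or local sampling properties. Theorems 1–3 impose no condition on the dependence.

### A.3. Borrowed techniques

Growing sets from their subsets, and proving small-ball bounds through negative moments, are ideas of Kalai and Teng (2008). Computing a representer from the Gram matrix of a dictionary follows Chernozhukov, Newey and Singh (2022). The bound $\sum_S|\hat f(S)|\le s$ is due to Kushilevitz and Mansour (1993).

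The change of variable in Lemma 4 is classical Euler summation. Moitra and Saks (2013) use a related complex-analytic argument in population recovery. The encoding in Lemma 5 is a simple fingerprint argument in the style of Kleitman and Winston (1982). The last step of Theorem 2 is standard greedy covering.

## Appendix B. Notation and preliminaries

We write $X^{A\leftarrow e}$ for $X$ with $X_i$ replaced by $e_i$ for each $i\in A$. For multilinear $g$, conditional independence gives $\mathrm E[g(X)\mid X^0]=g(m)$. Thus $\mathrm Eg(X)$ is affine in each pair $p_i$ and makes sense for all $p_i\in[0,1]^2$. The values $(0,1)$ and $(1,0)$ force $X_i=1$ and $X_i=-1$, respectively. The value $(1/2,1/2)$ gives $m_i=0$. If $|g|\le1$ on the cube, then $|\partial_Ag|\le1$ on $[-1,1]^n$.

**Lemma 6 (Negative moments).**

(i) Let $q(p_U)$ be affine in each pair $p_i$, $i\in U$, and let $\|q\|_\infty$ be its maximum modulus on $([0,1]^2)^U$. Then $\mathbb E_p|q|^{-1/2}\le K^{|U|}\|q\|_\infty^{-1/2}$.

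(ii) Suppose that, for each $\rho_S$, the function $q(p_S)$ is a polynomial in $u_S$ of degree at most two in each variable. Suppose also that its coefficient on $\prod_{i\in S}u_i^2$ always has modulus at least $\lambda$. Then $\mathbb E_p|q|^{-1/4}\le K^{|S|}\lambda^{-1/4}$.

*Proof.* (i) First take $q=q_0+q_1a+q_2b$ with $\|q\|_\infty=1$. If $\max(|q_1|,|q_2|)\ge1/6$, integrating over the corresponding variable gives
$$
\mathbb E_p|q|^{-1/2}\le\frac{\sqrt6}c\int_{-c/2}^{c/2}|x|^{-1/2}dx=\sqrt{48/c}\le K .
$$
Otherwise $|q_0|\ge2/3$ and $|q|\ge1/3$, so the bound holds again.

In general, let $p^*$ maximize $|q|$ and integrate one pair at a time. By the one-pair case, each integration replaces $p_i$ by $p_i^*$ at the cost of a factor $K$.

(ii) Given $\rho$, the shifts are independent, and $u_i$ is uniform on $[-h_i,h_i]$, where $h_i=\min(a_i+b_i,\,2c-a_i-b_i)$. For any complex $r$, the conditional mean of $|u_i-r|^{-1/2}$ is at most $2h_i^{-1/2}$. By Cauchy–Schwarz, the same bound holds for $|(u_i-r_1)(u_i-r_2)|^{-1/4}$.

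Hence integrating over $u_i$ replaces a polynomial by its coefficient on $u_i^2$ at the cost of a factor $2h_i^{-1/2}$. Do this for each $i\in S$. The $h_i$ are independent with density $2h/c^2$ on $[0,c]$, and $\mathbb E_p[2h_i^{-1/2}]=8/(3\sqrt c)\le K$. ∎

## Appendix C. Proofs for Section 2

### C.1. Proof of Lemma 1

We have $\mathrm EZ^U=\mathrm Ew^U$, so (2.1) shows that $G$ depends only on $D$ and $\rho$.

Given $X^0$, let $\tilde Z_i\in\{\pm\sqrt5\}$ be independent with means $w_i$. This is possible because $|w_i|\le2$. Then $G_{BB'}=\mathrm E\tilde Z^B\tilde Z^{B'}$, and
$$
\mathrm{Var}(\tilde Z_i\mid X^0)=5-w_i^2\ge1\ge\mathrm{Var}(Z_i\mid X^0).
$$
Let $q(z)=\sum_Bv_Bz^B$. Expanding around $w$ gives
$$
\mathrm E[q(Z)^2\mid X^0]=\sum_A(\partial_Aq(w))^2\prod_{i\in A}\mathrm{Var}(Z_i\mid X^0),
$$
and likewise for $\tilde Z$. Termwise comparison yields $\mathrm E\mathbf z\mathbf z'\preceq G$. Keeping only the terms with $|A|=\ell$ in the expansion for $\tilde Z$ yields $v'Gv\ge\|v\|_2^2$. By Cauchy–Schwarz, $(G^{-1})_{BB}\ge1/G_{BB}=5^{-\ell}$.

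Finally, $\mathrm E\alpha\alpha'\preceq G^{-1}\preceq I$. For every unit vector $v$ it follows that
$$
\Big(\sum_Bv_B\beta_{F,B}\Big)^2\le\mathrm E(YZ^F)^2\;\mathrm E(v'\alpha)^2\le4^{|F|}.\qquad∎
$$

### C.2. Proof of Lemma 2

For any set $S'$, we have $M_{S'}=\sum_A\hat f(A)\,\mathrm E[X^AZ^{S'}]$. Given $X^0$, the mean of $X^AZ^{S'}$ factors over the coordinates. The factor for $i$ is
$$
\begin{cases}1,&i\notin A\cup S',\\ \mu_i+w_i,&i\in A\setminus S',\\ w_i,&i\in S'\setminus A,\\ 1-\mu_i^2-\mu_iw_i,&i\in A\cap S'.\end{cases}
$$
Here $\mu_i=u_i+\rho_i\mathrm EX_i^0$, and $w_i$ is free of the shifts. Each factor has degree at most two in $u_i$. It contains $u_i^2$ only when $i\in A\cap S'$, and then the coefficient is $-1$.

Consequently, the coefficient of $\prod_{i\in S}u_i^2$ in $M_{S'}$ vanishes unless $S\subset S'$. For $S'=S$ it equals
$$
(-1)^{|S|}\,\mathrm E\sum_{A\supset S}\hat f(A)m^{A\setminus S}=(-1)^{|S|}\theta_S .
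$$
Now $\beta_{F,B}=\sum_{B'}(G^{-1})_{BB'}M_{F\cup B'}$, and $G$ is constant once $\rho$ is fixed. Since $|B'|=|B|$, the inclusion $S\subset F\cup B'$ holds only for $B'=B$. ∎

## Appendix D. Proofs for Section 3

The proofs of Theorems 1 and 2 use Theorem 3, which is proved independently in Appendix E.

### D.1. Proof of Lemma 3

A conjunction on a variable set $V$ has indicator $C(x)=\prod_{i\in V}(1+e_ix_i)/2$. It has $2^{|V|}$ coefficients, each of modulus $2^{-|V|}$. This gives $\sum_S|\hat f(S)|\le s$.

**Step 1 (High degrees).** Let $C^{=j}$ be the homogeneous part of degree $j$, so that $C(\zeta X)=\sum_j\zeta^jC^{=j}(X)$. Under the joint law of $p$ and the example, the $X_i$ are independent given $X^0$, with means $(1-c)X_i^0$. For complex $\zeta$ with $|\zeta|=R$, the conditional mean of $|1+\zeta e_iX_i|^2$ is therefore at most
$$
1+R^2+2R(1-c)=4-3c^2/4\le4 .
$$
Hence $\mathbb E_p\mathrm E|C(\zeta X)|^2\le1$. Averaging over the circle gives $\mathbb E_p\mathrm E(C^{=j})^2\le R^{-2j}$. By the triangle inequality, the part of $f$ of degree above $k$ has joint $L^2$ norm at most $s\sum_{j>k}R^{-j}=(2s/c)R^{-k}$.

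**Step 2 (Small coefficients).** With $x=\sqrt2-1$,
$$
\sum_{j\le k}\binom{|V|}j\le x^{-k}(1+x)^{|V|}\le3^k2^{|V|/2}.
$$
Subadditivity of the square root then gives $\sum_{|S|\le k}|\hat f(S)|^{1/2}\le s3^k$. So the coefficients of degree at most $k$ and modulus below $\gamma$ have total modulus at most $s3^k\sqrt\gamma$. ∎

### D.2. Proof of Lemma 4

Let $g=\partial_Sf$. It is an $s$-sum, with $g(0)=\hat f(S)$ and $\mathrm Eg(X)=\theta_S$. Let $V_1,V_2,\dots$ be the variable sets of its conjunctions. Define the polynomial
$$
H(\zeta)=\mathrm Eg(\zeta m)=\sum_A\lambda_A(\zeta-1)^{|A|},\qquad\lambda_A=\mathrm E[m^A\partial_Ag(m)],
$$
and let $H_*=\max_{|\zeta|\le R}|H(\zeta)|$. Given $X^0$, the variables $|m_i|$ are independent over the choice of $p$, with mean $1-c$. Since $R(1-c)\le1$,
$$
\mathbb E_pH_*\le\sum_j\mathbb E_p\mathrm E\prod_{i\in V_j}\frac{1+R|m_i|}2\le s .\tag{D.1}
$$

**Step 1 (Extrapolation from $1$ to $0$).** Let $\psi(z)=(1-z)/(1-z/R^2)$. It is analytic on $|z|\le R$, has modulus $R$ on $|z|=R$, and satisfies $\psi(1)=0$. Write $H(\psi(z))=\sum_rc_rz^r$. Cauchy's estimate gives $|c_r|\le H_*R^{-r}$, and $\hat f(S)=H(0)=\sum_rc_r$.

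The function $1-\psi(z)=(1-R^{-2})z/(1-z/R^2)$ is the generating function of a probability distribution on $\{1,2,\dots\}$. Let $\pi_j$ be the probability that $j$ independent draws from it sum to at most $\kappa$. Then $\pi_j=0$ for $j>\kappa$, and $\sum_{r\le\kappa}c_r=\sum_A(-1)^{|A|}\pi_{|A|}\lambda_A$. Therefore, for every $p$,
$$
|\hat f(S)|\le\sum_{|A|\le\kappa}|\lambda_A|+(2H_*/c)R^{-\kappa}.\tag{D.2}
$$

**Step 2 (One set $A$).** Let $\mathcal E=\{|\theta_S|<\tau\}$. Fix the pairs outside $A$, and regard $\theta_S=\mathrm Eg(m)$ as a function $q(p_A)$. The quantity $m^A\partial_Ag(m)$ is the alternating sum of the $2^{|A|}$ values of $g$ obtained by setting subsets of $m_A$ to zero. Setting $p_i=(1/2,1/2)$ makes $m_i=0$, so $|\lambda_A|\le2^{|A|}\|q\|_\infty$.

If $q\not\equiv0$, Lemma 6(i) and Markov's inequality bound the conditional probability of $\mathcal E$ by $K^{|A|}(\tau/\|q\|_\infty)^{1/2}$. If $q\equiv0$, then $\lambda_A=0$. Averaging over the pairs outside $A$ gives
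$$
\mathbb E_p[|\lambda_A|^{1/2}1_{\mathcal E}]\le(2K)^{|A|}\tau^{1/2}.
$$
Since $|\lambda_A|\le1$, we have $|\lambda_A|\le|\lambda_A|^{1/2}|\lambda_A|^{1/4}$. By Cauchy–Schwarz,
$$
\mathbb E_p[|\lambda_A|1_{\mathcal E}]\le(\mathbb E_p|\lambda_A|)^{1/2}(2K)^{|A|/2}\tau^{1/4}.\tag{D.3}
$$

**Step 3 (Summation).** Under the joint law and given $X^0$, literals on distinct variables hold independently, each with probability at most $1-c/2$. With $x=\sqrt{1-c/2}$, this gives $\mathbb E_p|\lambda_A|\le\sum_{j:A\subset V_j}x^{2(|V_j|-|A|)}$. Hence, by the binomial theorem,
$$
\sum_{|A|\le\kappa}(\mathbb E_p|\lambda_A|)^{1/2}\le\sum_j\sum_{i\le\kappa}\binom{|V_j|}ix^{|V_j|-i}\le s(1-x)^{-\kappa}\le s(4/c)^\kappa .
$$
Multiply (D.2) by $1_{\mathcal E}$ and take expectations. The claim follows from (D.1), (D.3) and the last display. ∎

### D.3. Proof of Theorem 1

Choose $k=O(\log\Lambda)$ and then $\gamma=\Lambda^{-O(1)}$ so that each term in the bound of Lemma 3 is at most $\sqrt{\varepsilon\delta}/8$. By Markov's inequality, $\mathrm E(f-f_{\mathcal T})^2\le\varepsilon/4$ except with probability $\delta/4$. The family $\mathcal T$ does not depend on $p$ and has at most $s/\gamma$ members.

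Put $\eta=\delta\gamma/(4s)$. Choose $\kappa=O(\log\Lambda)$ and then $\tau=\Lambda^{-O(1)}$ so that each term in the bound of Lemma 4 is at most $\gamma\eta/2$. Then $\mathbb P_p(|\theta_S|<\tau)\le\eta$ for each $S\in\mathcal T$. Run block search with block size $\min(L,k)$. By Theorem 3, $\mathcal T\subset\mathcal L$ except with probability $2\eta|\mathcal T|\le\delta/2$.

Draw $O(s^4\varepsilon^{-2}\log(|\mathcal L|/\delta))$ fresh examples. Except with probability $\delta/4$, the empirical means of $YX^S$ and $X^SX^{S'}$ are within $\varepsilon/(12s^2)$ of their expectations for all $S,S'\in\mathcal L$. Consider the polynomials supported on $\mathcal L$ whose coefficients have $\ell_1$ norm at most $s$. For all of them, the empirical squared loss is then within $\varepsilon/4$ of the true squared loss.

Let $h$ minimize the empirical loss over this convex set to within $\varepsilon/4$. This takes time $\mathrm{poly}(n,|\mathcal L|,\Lambda)$. The polynomial $f_{\mathcal T}$ is feasible, and $\mathrm E(Y-h)^2=\mathrm E(Y-f)^2+\mathrm E(f-h)^2$. Hence
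$$
\mathrm E(h-f)^2\le\mathrm E(f_{\mathcal T}-f)^2+3\varepsilon/4\le\varepsilon .
$$
The running time follows from Theorem 3, since $2^k/(\tau\eta)=\Lambda^{O(1)}$. ∎

### D.4. Proof of Theorem 2

Put $r=\lceil s\log(8/\varepsilon)\rceil$ and $\gamma=\varepsilon/(8r)$. Choose $k=O(\log\Lambda)$ with $s(1-c/2)^k\le\varepsilon\delta/16$. Call a term *short* if it has at most $k$ literals. By Markov's inequality, except with probability $\delta/4$ over $p$, the event that some long term is satisfied has $\mathrm P$-probability at most $\varepsilon/4$.

**Step 1 (Pruning the terms).** Consider a short term that requires $x_i=e_i$ for $i\in V$. For $A\subset V$, let $\varphi(A)=\mathrm P(f(X^{A\leftarrow e})=-1)$. Since $\varphi(V)=0$, there is an inclusion-minimal $A\subset V$ with $\varphi(A)\le\gamma3^{-|A|}$. The *pruned term* keeps the literals in $A$. It is implied by the original term. The probability that it holds while $f=-1$ is at most $\varphi(A)\le\gamma$.

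Let $i\in A$ and $U=A\setminus\{i\}$. Let $\varphi'$ be the probability that $f=-1$ after setting $X_U=e_U$ and $X_i=-e_i$. Then $\varphi(U)\le\varphi(A)+\varphi'$, and minimality gives $\varphi(U)>3\gamma3^{-|A|}$. Thus
$$
e_i\,\mathrm E\,\partial_if(X^{U\leftarrow e})=\varphi'-\varphi(A)\ge\varphi(U)-2\varphi(A)>\gamma3^{-k}.\tag{D.4}
$$

**Step 2 (Finding their variables).** The pruned terms depend on $p$, so we take a union bound over all triples consisting of a short term, a subset $U\subset V$, and an index $i\in V\setminus U$. There are at most $sk2^k$ triples.

For a fixed triple, the left side of (D.4) does not depend on $p_U$. Up to sign, it is the value of $\theta_{\{i\}}$ at a point $p_U\in([0,1]^2)^U$. By Lemma 6(i), the probability that it exceeds $\gamma3^{-k}$ while $|\theta_{\{i\}}|<\tau$ is at most $K^k(3^k\tau/\gamma)^{1/2}$. Choose $\tau=\Lambda^{-O(1)}$ so that these probabilities sum to at most $\delta/4$. Outside this event, every variable $i$ of every pruned term has $|\theta_{\{i\}}|\ge\tau$.

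Apply Theorem 3 with set size and block size both equal to one, and with $\eta=\delta/(4sk)$. Take a union bound over the at most $sk$ variables of the short terms. Except with a further probability $\delta/4$, we obtain $\Lambda^{O(1)}$ variables that include all variables of the pruned terms. This takes time $\mathrm{poly}(n,\Lambda)$.

**Step 3 (Covering).** Let $\mathcal K$ consist of the $\Lambda^{O(k)}$ conjunctions of at most $k$ literals on the listed variables. Draw $\Lambda^{O(1)}$ fresh examples. By Hoeffding's inequality, except with probability $\delta/4$, every union of at most $r$ members of $\mathcal K$ has empirical false-positive and false-negative masses within $\gamma$ of the true ones.

Discard the members of $\mathcal K$ whose empirical false-positive mass exceeds $2\gamma$. All pruned terms remain, and together they leave empirical positive mass at most $\varepsilon/4+\gamma$ uncovered. For up to $r$ rounds, select the remaining conjunction that covers the most uncovered positive examples. Let $h$ be the union of those selected.

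Each round shrinks the uncovered mass in excess of $\varepsilon/4+\gamma$ by a factor $1-1/s$, because one of the at most $s$ pruned terms does so. The true error of $h$ is therefore at most
$$
(\varepsilon/4+\gamma+e^{-r/s})+2\gamma r+2\gamma\le3\varepsilon/8+5\gamma r=\varepsilon .\qquad∎
$$

## Appendix E. Proofs for Section 4

### E.1. Proof of Theorem 3

Order $T$ arbitrarily, and let $S_r$ consist of its first $\min(rL,|T|)$ elements. Each step of the chain $\emptyset=S_0\subset S_1\subset\dots\subset T$ has the form $S=F\cup B$ with $1\le|B|\le L$. There are at most $k$ steps.

**Step 1 (Scores along the chain are large).** Condition on the pairs outside $T$. They determine $\theta_T$, and we may assume $|\theta_T|\ge\tau$. Fix a step and put $U=T\setminus S$. Since
$$
\theta_T=2^{-|U|}\sum_{e\in\{-1,1\}^U}e^U\,\mathrm E\,\partial_Sf(X^{U\leftarrow e}),
$$
the function $p_U\mapsto\theta_S$ has maximum modulus at least $\tau$. Lemma 6(i) and Jensen's inequality give $\mathbb E_{p_U}|\theta_S|^{-1/4}\le K^{|U|/2}\tau^{-1/4}$.

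For fixed $p_U$, Lemmas 1 and 2 allow us to apply Lemma 6(ii) to $\beta_{F,B}$ with $\lambda=5^{-k}|\theta_S|$. Hence
$$
\mathbb E_{p_T}|\beta_{F,B}|^{-1/4}\le K^{|S|}5^{k/4}K^{|U|/2}\tau^{-1/4}\le(2K)^k\tau^{-1/4}.
$$
By Markov's inequality, the probability that some step has $|\beta_{F,B}|<t$ is at most $k(2K)^k(t/\tau)^{1/4}\le\eta/2$.

**Step 2 (Scores are estimated accurately).** By Hoeffding's inequality and (4.1), except with probability $\eta/2$, the empirical means of $X^A$ and $YX^A$ are within $\xi$ of their expectations for all $|A|\le2k$.

A centered moment of order $j$ is a sum of $2^j$ products of at most $j+1$ such means, each lying in $[-1,1]$. Its error is thus at most $4^j\xi$. So every entry of $\hat G-G$ and of $\hat M-M$ has modulus at most $16^k\xi$, where $M=(M_{F\cup B})_B$. The dimension is at most $n^L$, so both errors have operator or Euclidean norm at most
$$
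\Delta:=n^L16^k\xi=t/(16\cdot2^k)\le1/2 .
$$
Since $G\succeq I$, we have $\|\hat G^{-1}\|\le2$. Lemma 1 gives $\|\beta\|_2\le2^k$. Therefore, simultaneously for all prefixes and orders,
$$
\|\hat\beta-\beta\|_2=\big\|\hat G^{-1}[(\hat M-M)-(\hat G-G)\beta]\big\|_2\le2\Delta(1+2^k)\le t/4 .
$$

**Step 3 (The chain is retained).** Suppose that neither failure occurs, and consider a step $F\cup B$ of the chain. Then $|\hat\beta_{F,B}|\ge3t/4$. Every $B'$ with $|\hat\beta_{F,B'}|\ge|\hat\beta_{F,B}|$ has $|\beta_{F,B'}|\ge t/2$. By Lemma 1, there are at most $4^{k+1}/t^2\le Q$ such sets, counting $B$ itself. So $F\cup B$ is retained whenever $F$ is, and $T\in\mathcal L$ by induction.

Finally, $|\mathcal L|\le(1+LQ)^{\lceil k/L\rceil}$ and $\lceil k/L\rceil\le2k/L$. Processing one prefix takes time polynomial in $n^L$ and $N$. The stated bounds follow from (4.1). ∎

## Appendix F. Proofs for Section 5

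### F.1. Proof of Lemma 5

Call $S$ *heavy* if $|M_S|\ge t/2$. Hoeffding's lemma, applied given $X^0$, and (2.1) give $\mathrm E\exp\langle v,Z\rangle\le\exp(\sigma^2\|v\|_2^2)$. In particular, $\mathrm EZZ'\preceq2\sigma^2I$, so there are at most $8\sigma^2/t^2$ heavy singletons.

**Step 1 (Heavy sets are sparse inside every set of variables).** Let $\mathcal C\subset[n]$ have size $\nu\ge1$. Let $(Y^*,Z^*)$ be an independent copy of $(Y,Z)$, and put $x_i=Z_iZ_i^*\in[-4,4]$ for $i\in\mathcal C$. With $e_j$ denoting the elementary symmetric polynomial,
$$
\sum_{S\subset\mathcal C,\,|S|=j}M_S^2=\mathrm E[YY^*e_j(x)].
$$
Cauchy's estimate for $\prod_i(1+\zeta x_i)$ on the circle $|\zeta|=r$ gives $|e_j(x)|\le r^{-j}\exp(r|\sum_ix_i|+8r^2\nu)$. Conditioning on $Z^*$ gives $\mathrm E\exp(r|\sum_ix_i|)\le2\exp(4\sigma^2r^2\nu)$.

Take $r=1/(4\sigma\sqrt\nu)$. The displayed sum is then at most $5(4\sigma\sqrt\nu)^j$. For $j\le k$, the number of ordered $j$-tuples of distinct elements of $\mathcal C$ that form a heavy set is therefore at most
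$$
20t^{-2}(4\sigma k\sqrt\nu)^j.\tag{F.1}
$$

**Step 2 (Encoding).** Let $T$ be a set counted by the lemma. We encode it in stages. At each stage, the decoder knows a set $\mathcal C$ that contains the elements of $T$ not yet encoded. Initially $\mathcal C$ consists of the variables that are heavy as singletons.

If $\nu=|\mathcal C|<(4\sigma k)^{10}$, list the remaining elements and stop. There are $(2\sigma k)^{O(k)}$ possibilities. Otherwise let $j$ be the least integer with $\nu^{0.1j}>20/t^2$. If fewer than $j$ elements remain, list them and stop.

In the remaining case $j\le k$, and (F.1) is less than $\nu^{0.7j}$. For a sequence $F$, let $d(F)$ be the number of ordered heavy $j$-tuples in $\mathcal C$ that begin with $F$. Choose a longest sequence $F$ of at most $j$ distinct remaining elements of $T$ such that
$$
d(F)<\nu^{0.7(j-|F|)} .
$$
The empty sequence qualifies. No sequence of length $j$ qualifies, because it has $d(F)=1$. By maximality, all other remaining elements of $T$ lie in
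$$
\mathcal C'=\{i\in\mathcal C:\ d(F,i)\ge\nu^{0.7(j-|F|-1)}\}.
$$
Since $\sum_id(F,i)=d(F)$, we have $|\mathcal C'|<\nu^{0.7}$. Encode $F$, which determines $\mathcal C'$, and continue with $\mathcal C'$.

There are $O(\log\log(\sigma/t))$ stages. Each stage with $\nu\ge(4\sigma k)^{10}$ has at most $2\nu^j\le2\nu(20/t^2)^{10}=(\sigma/t)^{O(1)}$ outcomes. Multiplying these counts proves the lemma. ∎

### F.2. Proof of Theorem 4

Use the parameters $k,\tau,\eta$ of Appendix D.3, and take $t$ and $N$ from (4.1) with $L=1$. Replace block search by the following procedure. List, in order of increasing size, all sets of size at most $k$ whose nonempty subsets $S$ all satisfy $|\hat M_S|\ge3t/4$. This family is closed under taking subsets, so it can be generated by single-element extensions. Stop if its size exceeds the bound of Lemma 5.

On the event of Step 2 in Appendix E.1, $|\hat M_S-M_S|\le t/4$ for all $|S|\le k$. Every listed set is then counted by Lemma 5, so the procedure does not stop early.

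Fix $T$ with $|T|\le k$, and condition on pairs outside $T$ for which $|\theta_T|\ge\tau$. Step 1 of Appendix E.1, with the statement of Lemma 2 for $M_S$, gives $\mathbb E_{p_T}|M_S|^{-1/4}\le K^k\tau^{-1/4}$ for every $S\subset T$. All these subsets therefore have $|M_S|\ge t$, except with probability $(2K)^k(t/\tau)^{1/4}\le\eta/2$.

The new list thus has the probability guarantee of Theorem 3, and the rest of Appendix D.3 applies unchanged. Since $k=O(\log\Lambda)$, $1/t=\Lambda^{O(1)}$ and $\sigma\le\Lambda$, Lemma 5 bounds the list size by $\Lambda^{O(\log(\sigma\log\Lambda))}$. ∎
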